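\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\d{\,{\rm d}}
\def\a{{\bf a}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{Minimax estimation of the entropy using a ranked set sample with few cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimax rate for estimating the differential entropy from a balanced ranked set sample with set size $k$ and $m$ cycles, when the ranking is only known to be consistent. The density is $s$-H\"older and bounded away from zero on $[0,1]^p$, and $n=mk$. Three cycles always give the rate $n^{-1/2}+n^{-4s/(4s+p)}$ of simple random sampling. Two cycles add a term $n^{-6s/(3s+2p)}$, and one cycle adds $n^{-2s/(2s+p)}$. In the worst case, therefore, ranking loses a power of $n$ exactly when $m=1$ and $s<p/2$, or $m=2$ and $s<p/6$. For every fixed $m$, the best estimators based on the pooled measurements have only the one-cycle rate. In multistage sampling ranked by an unrecorded concomitant variable, the loss for $m\le2$ sets in at about $\log_2\log k$ stages. For $m\geq2$ and $s>p/4$, the asymptotic mean square error of the proposed estimator never exceeds the efficiency bound of simple random sampling. The same minimax rates are obtained for the mutual information and the Kullback-Leibler divergence.
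\end{abstract}

\section{Introduction}

When units are costly to measure but easy to compare, ranked set sampling (RSS), due to McIntyre (1952), is a standard alternative to simple random sampling (SRS). Its multistage form (MRSS; Al-Saleh and Al-Omari, 2002) with set size $k$ can be described recursively.
\begin{enumerate}
\item A set of stage $0$ consists of $k$ independent units.
\item To form a set of stage $r$, take $k$ independent sets of stage $r-1$, rank each of them, and keep the unit ranked $i$th in the $i$th set.
\item Measure the units of $m$ independent sets of stage $r$. These sets are the cycles.
\end{enumerate}
Ordinary RSS has $r=1$. The data are $n=mk$ independent variables $X_{[i]j}$, where $i$ is the rank and $j$ the cycle. However the ranking is done, it is consistent: the $k$ rank distributions average to the population distribution.

Much of the appeal of RSS comes from a guarantee which needs nothing beyond consistency. Dell and Clutter (1972) showed that the sample mean is never less precise than under SRS, whatever the ranking errors. Presnell and Bohn (1999) obtained the asymptotic counterpart for $U$-statistics with fixed $k$. Since larger sets and further stages stratify the population more finely, it is tempting to spend a given budget on large sets and few cycles.

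Amini and Mahdizadeh (2015) took up the comparison with SRS for the differential entropy. They adapted the kernel estimator of Joe (1989) to consistent ranked set samples and expanded its mean square error (MSE) for fixed $k$. Their computed relative efficiencies exceed one and grow with the set size and the number of stages. Other entropy estimators for RSS were studied by Zamanzade and Mahdizadeh (2017). These works compare particular estimators, and leave open whether the design itself is always as good as SRS.

The benchmark in SRS is known. For an $s$-H\"older density bounded away from zero in dimension $p$, the best root MSE has order
\[\varepsilon_n=n^{-1/2}+n^{-4s/(4s+p)}.\]
This comes from the theory of smooth functionals of Bickel and Ritov (1988), Birg\'e and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008); see the account in Han et al. (2020). The efficient asymptotic variance is $\Var(\log f(X))$ (Laurent, 1996; Berrett et al., 2019).

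We find the corresponding rate for such densities over all consistent rankings, uniformly in $k$ and $m$. It is shown in Table \ref{tab}. The guarantee of Dell and Clutter fails for the entropy with one or two cycles, and it holds at the level of rates with three. For a Lipschitz density in four dimensions, for example, one cycle allows only the rate $n^{-1/3}$, whereas SRS or two cycles allow $n^{-1/2}$. We also determine how the loss depends on the sharpness of the ranking, and locate the number of stages at which it appears.

\begin{table}[ht]
\centering
\caption{Order of the minimax root MSE over all consistent rankings.}\label{tab}
\begin{tabular}{c|cccc}
\hline\hline
& $s<p/6$ & $p/6\le s<p/4$ & $p/4\le s<p/2$ & $s\ge p/2$\\ \hline
$m=1$ & $n^{-2s/(2s+p)}$ & $n^{-2s/(2s+p)}$ & $n^{-2s/(2s+p)}$ & $n^{-1/2}$\\
$m=2$ & $n^{-6s/(3s+2p)}$ & $n^{-4s/(4s+p)}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$m\ge3$, or SRS & $n^{-4s/(4s+p)}$ & $n^{-4s/(4s+p)}$ & $n^{-1/2}$ & $n^{-1/2}$\\
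\hline\hline
\end{tabular}
\end{table}

The closest earlier work is that of Garg et al. (2023), who test hypotheses about the average of several discrete distributions. They show that uniformity testing with a sublinear sample is impossible with one draw per distribution, possible with two, and impossible again if the two draws are pooled. They also use three draws for closeness testing, while expecting two to suffice. The value of two observations per stratum is familiar from variance estimation as well (Cochran, 1977; MacEachern et al., 2002). These obstructions are of second order, while the one for $m=2$ in Table \ref{tab} is of third order.

Our lower bounds use moment matching, as in Lepski et al. (1999) and Wu and Yang (2016). Here the smoothness of the population forces the perturbations of many ranks nearly to cancel. We therefore construct dependent priors which respect this constraint and still give exactly the same law to the data.

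Section 2 constructs the estimator and gives the minimax rates, the relative efficiency and the effect of the number of stages. Section 3 treats the mutual information and the Kullback-Leibler divergence. Proofs not given in the text are in the Appendix.

\section{The proposed estimator}

Let $X$ have density $f$ on $[0,1]^p$ and entropy $H=-\int f\log f$. The variables $X_{[i]j}$, $i\le k$, $j\le m$, are independent, and $X_{[i]j}$ has density $f_i$. Fix $s>0$ and $L>1$, and put $\sigma=s/p$ and $\ell=\lceil s\rceil-1$. Let ${\cal P}$ be the set of families $(f_1,\ldots,f_k)$ satisfying the following conditions.
\begin{description}
\item (C1) $k^{-1}\sum_i f_i=f$.
\item (C2) $f\geq 1/L$; $f$ and its partial derivatives up to order $\ell$ are bounded by $L$; and those of order $\ell$ are H\"older with exponent $s-\ell$ and constant $L$.
\end{description}
No smoothness is required of the individual $f_i$. Unless stated otherwise, constants depend only on $(s,p,L)$, which are taken as known, and $n$ exceeds such a constant.

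We measure the sharpness of a ranking by
\[\Lambda_j=\Big\{\frac1k\sum_{i=1}^k\int (f_i/f)^{j+1}f\Big\}^{1/j},\qquad j=1,2.\]
Thus $\log\Lambda_j$ is the R\'enyi divergence of order $j+1$ of the pair (rank, measurement) from independence, and $1\le\Lambda_1\le\Lambda_2\le k$. For $\Lambda\ge1$, let ${\cal P}_j(\Lambda)$ be the part of ${\cal P}$ where $\Lambda_j\le\Lambda$. In particular ${\cal P}_j(k)={\cal P}$.

For a real resolution $J\ge1$, divide $[0,1]^p$ into $\lceil J^{1/p}\rceil^p$ equal cubes. Let $P_J(x,y)$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\ell$, and write $f_J=P_Jf$. This kernel is symmetric and integrates to one in each variable. With $|\cdot|$ the maximum norm,
\begin{equation}\label{proj}
|P_J(x,y)|\le CJ\,I(|x-y|\le J^{-1/p}),\qquad \|f-f_J\|_\infty\le CJ^{-\sigma}.
\end{equation}
We let $P_\infty$ be the identity, so that $f_\infty=f$. Number the observations $X_1,\ldots,X_n$, and put $\hat f_J=n^{-1}\sum_aP_J(\cdot,X_a)$.

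A {\em basic term} is an integral
\[\theta=\int w(f_M)\,f_{J_1}\cdots f_{J_d},\qquad 0\le d\le3,\]
where $w$ is a fixed smooth function with compact support, $M\le n$, $J_1\le\cdots\le J_d$, $M\le J_d$, and only $J_d$ may be infinite. We estimate it by
\[\hat\theta=\sum_{\a}c_\a\,G_{\hat f_M}(X_{a_1},\ldots,X_{a_d}),\qquad
G_u(y_1,\ldots,y_d)=\int w(u(x))\prod_{l=1}^dP_{J_l}(x,y_l)\d x .\]
The sum is over tuples $\a=(a_1,\ldots,a_d)$ of distinct indices. If $d_i$ entries of $\a$ have rank $i$, the weight is
\begin{equation}\label{weights}
c_\a=n^{-d}\prod_{i=1}^k\frac{m^{d_i}}{m(m-1)\cdots(m-d_i+1)} .
\end{equation}
For $d=2$, this is the weighting used for the variance by MacEachern et al. (2002). The pilot $\hat f_M$ uses the whole sample, since there may be no cycle to spare and discarding ranks would destroy (C1).

Let $\phi$ be a smooth function with compact support which equals $-y\log y$ on $[1/(2L),2L]$. Choose $K\ge16$ with $K^{3/4}\le n$, and $2\le\rho\le K^{1/4}$. Put
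\[K_t=\min(K\rho^t,K^{3/2}),\qquad I_t=K\rho^{-3t/2},\qquad u=f_{K^{3/4}},\qquad v=f_{K^{1/2}},\]
and let $T$ be the first integer with $K_T=K^{3/2}$. With $\phi_u$ the cubic Taylor polynomial of $\phi$ about $u$, define
\begin{align}
F={}&\phi_u(f_K)+\phi_u'(f_K)(f-f_K)\nonumber\\
&+\frac12\sum_{t=0}^{T-1}\{\phi''(v)+\phi'''(v)(f_{I_t}-v)\}(f_{K_{t+1}}-f_{K_t})(2f-f_{K_t}-f_{K_{t+1}}).\label{F}
\end{align}
After multiplying out, $\int F$ is a sum of basic terms. The proposed estimator $\hat H$ is the sum of their estimators. The unequal resolutions in the cubic part follow the idea of Kerkyacharian and Picard (1996) and Robins et al. (2008).

We also use the simpler estimator $\tilde H$, obtained in the same way from $\phi(f_M)+\phi'(f_M)(f-f_M)$. When $\hat f_M$ takes values in $[1/(2L),2L]$, it equals $-n^{-1}\sum_a\log\hat f_M(X_a)$. This is the estimator of Amini and Mahdizadeh (2015) with a projection kernel.

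\subsection{Characteristics of the estimator}

The first lemma bounds the approximation error. The second bounds the error in estimating a basic term. We write $X_\a=(X_{a_1},\ldots,X_{a_d})$.

\begin{lemma}\label{approx}
Under (C2), $\|F-\phi(f)\|_\infty\le CK^{-3\sigma}$.
\end{lemma}

\begin{lemma}\label{basic}
Assume (C1) and (C2), and let $\bar\theta=\sum_\a c_\a\E G_{f_M}(X_\a)$.
\begin{description}
\item (i) For any nonrandom weights with $0\le c_\a\le27n^{-d}$, including \eqref{weights},
\[|\E\hat\theta-\bar\theta|\le CM/n,\qquad \Var(\hat\theta)\le Cn^{-1}\prod_{l<d}(1+J_l/n).\]
\item (ii) With the weights \eqref{weights}, $\bar\theta=\theta$ if $d\le m$. If $m=1$, then $|\bar\theta-\theta|\le C\Lambda_1/n$. If $m=2$ and $d=3$, then
$|\bar\theta-\theta|\le Cn^{-2}(J_1\wedge\Lambda_2)(J_2\wedge\Lambda_2)$.
\item (iii) Use the weights \eqref{weights}, and let $M$ and all finite $J_l$ lie in $[n^\eta,n^{1-\eta}]$ for a fixed $\eta>0$. Then, with $g(y)=w(y)y^d$, uniformly in $k$, $m$ and ${\cal P}$,
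\[\Var\Big(\hat\theta-\frac1n\sum_ag'(f(X_a))\Big)=o(n^{-1}).\]
\end{description}
\end{lemma}

\subsection{Choosing the optimal resolutions}\label{choose}

Define
\[\pi_1(\Lambda)=\min\{\Lambda/n,\ n^{-2s/(2s+p)}\},\qquad
\pi_2(\Lambda)=\min\{(\Lambda/n)^2,\ n^{-6s/(3s+2p)}\}.\]
Let $\tau=\min(\sigma,1/4)$ and $\varepsilon_*=n^{-4\tau/(4\tau+1)}$, so that $\varepsilon_*\asymp\varepsilon_n$. For a small target accuracy $\varepsilon\ge\varepsilon_*$, take $K=\varepsilon^{-1/(3\tau)}$. Then
\[K^{-3\sigma}\le\varepsilon,\qquad K^{3/4}/n\le\varepsilon,\qquad I_tK_{t+1}\le K^2\rho^{1-t/2}\le K^{9/4}\rho^{-t/2}.\]
By Lemma \ref{basic}(i), the pilots contribute a bias of at most $C(K^{3/4}+TK^{1/2})/n\le C\varepsilon$, because $T\le C\log K$. The terms with index $t$ in \eqref{F} have standard deviation at most
\[C\{n^{-1/2}+K_{t+1}^{1/2}n^{-1}+(I_tK_{t+1})^{1/2}n^{-3/2}\},\]
and those in the first line of \eqref{F} obey the bound for $t=0$. Summing the geometric series gives
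\begin{equation}\label{risk}
\{\E(\hat H-H)^2\}^{1/2}\le C(\varepsilon+Tn^{-1/2}+\beta),
\end{equation}
where $\beta$ is the sum of $|\bar\theta-\theta|$ over all basic terms.

{\em Three or more cycles.} Take $\varepsilon=\varepsilon_*$ and $\rho=K^{1/4}$. Then $T=2$ and $\beta=0$, so the root MSE is $O(\varepsilon_n)$.

{\em One cycle.} On ${\cal P}_1(\Lambda)$, the same choice gives $O(\varepsilon_n+\Lambda/n)$. The estimator $\tilde H$ has root MSE $O(M^{-2\sigma}+M/n+n^{-1/2})$, and we may take $M=n^{1/(2\sigma+1)}$. The better of the two bounds is $O(\varepsilon_n+\pi_1(\Lambda))$. Both estimators are symmetric in the $n$ observations. They achieve the same bounds for any $m$ if the sample is regarded as one cycle with $n$ ranks, since this does not change $\Lambda_1$.

{\em Two cycles.} On ${\cal P}_2(\Lambda)$, Lemma \ref{basic}(ii) gives
\[\beta\le Cn^{-2}\sum_{t<T}(I_t\wedge\Lambda)(K_{t+1}\wedge\Lambda).\]
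If $\sigma\ge1/4$, take $\varepsilon=n^{-1/2}$ and $\rho=K^{1/4}$. Then $K=n^{2/3}$, $T=2$ and $\beta\le CK^{9/4}/n^2=C\varepsilon$.

If $\sigma<1/4$, take $\varepsilon=\max\{\varepsilon_*,\pi_2(\Lambda)\}$ and $\rho=\max\{2,(K/\Lambda)^{1/4}\}$. Now $Tn^{-1/2}\le C\varepsilon$. Also $(K\wedge\Lambda)^2\le n^2\varepsilon$, because $K^2\le n^2\varepsilon$ is equivalent to $\varepsilon\ge n^{-6\sigma/(3\sigma+2)}$. When $K\le16\Lambda$, we have $\rho=2$, and the sum above is at most $CK^2$. Otherwise $I_t=\Lambda\rho^{4-3t/2}$, and the sum is at most $C\Lambda^2$. Hence $\beta\le C\varepsilon$ in all cases, and the root MSE is $O(\varepsilon_n+\pi_2(\Lambda))$.

\subsection{The minimax risk}

For a class ${\cal C}$ of families, let
\[R({\cal C})=\inf_{\check H}\sup_{\cal C}\{\E(\check H-H)^2\}^{1/2},\]
where the infimum is over all estimators. Let $R^{\rm pool}({\cal C})$ be the same infimum over {\em pooled} estimators, that is, symmetric functions of the $n$ measurements.

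We say that a family arises from {\em ordinary judgment ranking} if it is produced by RSS with $r=1$ in the following way. Every unit carries an unrecorded characteristic $Z$, and each set is ordered by some rule, possibly randomized, applied to the values of $Z$ in that set. The rule is not known to the statistician.

The main result is that none of the bounds of Section \ref{choose} can be improved.

\begin{theorem}\label{main}
For all $s>0$ and $p\ge1$, the following hold uniformly in $k$ and $\Lambda\ge1$.
\begin{description}
\item (i) If $m\ge3$, then $R({\cal P})\asymp\varepsilon_n$, uniformly in $m$.
\item (ii) If $m\in\{1,2\}$, then $R({\cal P}_m(\Lambda))\asymp\varepsilon_n+\pi_m(\Lambda)$. In particular,
\[R({\cal P})\asymp\begin{cases}\varepsilon_n+n^{-2s/(2s+p)},&m=1,\\ \varepsilon_n+n^{-6s/(3s+2p)},&m=2.\end{cases}\]
\item (iii) For every fixed $m$, $R^{\rm pool}({\cal P}_1(\Lambda))\asymp\varepsilon_n+\pi_1(\Lambda)$, with constants depending also on $m$.
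\end{description}
These statements remain true if each class is restricted to families arising from ordinary judgment ranking.
\end{theorem}

\begin{remark}
{\rm Part (iii) covers the estimator of Amini and Mahdizadeh (2015) with any kernel and any bandwidth computed from the pooled sample. It also covers every symmetric estimator designed for SRS. For fixed $m\ge2$ and $s<p/2$, all of these miss the minimax rate over ${\cal P}$ by a power of $n$. The labels of the observations must be used.}
\end{remark}

\begin{remark}
{\rm The lower bounds concern large sets and an unknown relation between rank and measurement. They do not apply to a model in which the ranking is known to be perfect. By (ii), the harm comes from sharp rankings: with one cycle and $p/4\le s<p/2$, the rate $n^{-1/2}$ is attainable on ${\cal P}_1(\Lambda)$ if and only if $\Lambda=O(\sqrt n)$.}
\end{remark}

\subsection{The relative efficiency}

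Above the thresholds for the rate $n^{-1/2}$, the guarantee of Dell and Clutter (1972) holds asymptotically with its exact constant.

\begin{theorem}\label{eff}
Suppose that $m\ge2$ and $s>p/4$, or that $s>p/2$. Then there is an estimator $H^*$ such that, uniformly in $k$, $m$ and ${\cal P}$,
\[\E\Big(H^*+\frac1n\sum_{a=1}^n\log f(X_a)\Big)^2=o(n^{-1}).\]
Consequently,
\[n\,\E(H^*-H)^2=\Var(\log f(X))-\frac1k\sum_{i=1}^k\{\E\log f(X_{[i]1})+H\}^2+o(1).\]
\end{theorem}

The first term on the right is the efficiency bound in SRS, and the second is the gain from ranking. By Theorem \ref{main}, the conclusion is false if $s<p/4$, and also if $m=1$ and $s<p/2$.

\subsection{The effect of the number of stages}

Let ${\cal M}_r\subset{\cal P}$ consist of the families produced by MRSS with $r$ stages when all sets are ordered by a continuous real concomitant variable $Z$. The values of $Z$ are not recorded, and the law of $(X,Z)$ is arbitrary subject to (C2). For $m\ge3$, the rate on ${\cal M}_r$ is $\varepsilon_n$ for every $r$, by Section \ref{choose} and the SRS lower bound. With fewer cycles there is a threshold.

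\begin{theorem}\label{stages}
Let $m\in\{1,2\}$. There is an absolute constant $C_0$ such that the following hold uniformly in $r\ge1$.
\begin{description}
\item (i) If $2^r\le\log k/(2\log\log k)$, then $R({\cal M}_r)\asymp\varepsilon_n$.
\item (ii) If $2^r\ge C_0\log k$, then $R({\cal M}_r)\asymp R({\cal P})$.
\end{description}
\end{theorem}

Thus ordinary and double RSS by a concomitant never lose in rate. After $\log_2\log k+O(1)$ stages, the design is as hard as the worst consistent ranking, even though the ranking rule is known. The theorem leaves undecided a window of $\log_2\log\log k+O(1)$ values of $r$.

\section{Applications}

The two other functionals considered by Amini and Mahdizadeh (2015) obey the same rates.

\subsection{Application to the mutual information}

Let $p\ge2$ and $X=(X^{(1)},X^{(2)})$, and consider $I(X^{(1)},X^{(2)})=H(X^{(1)})+H(X^{(2)})-H(X)$.

\begin{corollary}
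Theorems \ref{main} and \ref{stages} hold with $I(X^{(1)},X^{(2)})$ in place of $H$.
\end{corollary}

\noindent{\bf Proof.} Each marginal sample satisfies (C1) and (C2) in a smaller dimension. Its $\Lambda_j$ is no larger, by Jensen's inequality, and membership in ${\cal M}_r$ is inherited. Estimating the three entropies separately gives the upper bounds. All population densities used for the lower bounds in the Appendix have uniform marginals for $X^{(1)}$ and $X^{(2)}$, so that $I(X^{(1)},X^{(2)})=-H$ for them. \hfill$\Box$

\subsection{Application to the Kullback-Leibler divergence}

Suppose that two independent ranked set samples, with the same $k$ and $m$, come from densities $f$ and $g$. Let both families of rank densities range over the class under consideration. A pooled estimator is now one which is symmetric within each sample.

\begin{corollary}
Theorems \ref{main} and \ref{stages} hold with $KL(f,g)=\int f\log(f/g)$ in place of $H$.
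\end{corollary}

\noindent{\bf Proof.} For the lower bounds, give every rank of the second sample the uniform density. Then $KL(f,g)=-H$.

For the upper bounds, let $\phi(y,z)$ be smooth with compact support and equal to $y\log(y/z)$ on $[1/(2L),2L]^2$. Read \eqref{F} with the vector $(f,g)$ in place of $f$, and with the derivatives of $\phi$ as symmetric multilinear forms. The proof of Lemma \ref{approx} is unchanged, since $B(x,x)-B(y,y)=B(x-y,x+y)$ for a symmetric bilinear form $B$.

A basic term now has coefficient $w(f_M,g_M)$, and each factor is a projection of $f$ or of $g$. Take each index $a_l$ from the corresponding sample, and count the ranks of the two samples as $2k$ different ranks in \eqref{weights}. Formulas \eqref{sum} and \eqref{unb} of the Appendix then hold with $f$ or $g$ in each position. The proofs of Lemma \ref{basic}(i) and (ii), and the bounds derived from them, apply as written. \hfill$\Box$

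\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{approx}.}
Put $h_t=f-f_{K_t}$, so that $|h_t|\le CK_t^{-\sigma}$. Both $|f-u|^4$ and $|h_0|^3$ are $O(K^{-3\sigma})$, and $\phi_u''(f_K)=\phi''(f)+O(K^{-\sigma})$. Taylor's formula therefore gives
\[\phi(f)=\phi_u(f_K)+\phi_u'(f_K)h_0+\tfrac12\phi''(f)h_0^2+O(K^{-3\sigma}).\]
Next, $h_0^2=\sum_{t<T}(h_t^2-h_{t+1}^2)+O(K^{-3\sigma})$, and $h_t^2-h_{t+1}^2$ is the product of the last two factors in \eqref{F}. The expression in braces in \eqref{F} differs from $\phi''(f)$ by $O(|f-v|^2+I_t^{-\sigma})=O(I_t^{-\sigma})$. Finally,
\[\sum_{t<T}I_t^{-\sigma}K_t^{-2\sigma}=K^{-3\sigma}\sum_{t<T}\rho^{-\sigma t/2}\le CK^{-3\sigma}.\tag*{$\Box$}\]

\noindent{\bf Proof of Lemma \ref{basic}.}
Let $D_J(x,y)=J\,I(|x-y|\le2J^{-1/p})$. For $d\ge1$, \eqref{proj} gives
\[\int\prod_{l=1}^d|P_{J_l}(x,y_l)|\d x\le C\bar G(y),\qquad\bar G(y)=\prod_{l<d}D_{J_l}(y_d,y_l).\]
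For $d=0$, put $\bar G=1$. We view $\bar G$ as a star with centre $y_d$ and one kernel on each edge. By (C1), any nonnegative function $\Gamma$ of $e$ variables satisfies
\begin{equation}\label{sum}
\sum_{a_1,\ldots,a_e\ {\rm distinct}}\E\,\Gamma(X_{a_1},\ldots,X_{a_e})\le n^e\int\Gamma f^{\otimes e}.
\end{equation}
If $\Gamma$ is a product of kernels $D_J$ along the edges of a tree of bounded size, the integral is at most $C$, as is seen by integrating out the leaves in turn.

(i) Let $\hat u=\hat f_M$, and let $\hat u_\a$ be the same sum with the observations in $\a$ deleted. Then $\|\hat u-\hat u_\a\|_\infty\le CM/n$, $\E\hat u=f_M$ and $\Var(\hat u_\a(x))\le CM/n$. A second order expansion yields $|\E w(\hat u_\a(x))-w(f_M(x))|\le CM/n$. Since $\hat u_\a$ is independent of $X_\a$,
\[|\E G_{\hat u}(X_\a)-\E G_{f_M}(X_\a)|\le C(M/n)\,\E\bar G(X_\a).\]
Summing with \eqref{sum} proves the bias bound.

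For the variance, let $\hat\theta_b$ be obtained by deleting $X_b$ from the pilot and dropping the tuples containing $b$. The Efron-Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\Var(\hat\theta)\le\sum_b\E(\hat\theta-\hat\theta_b)^2$, because the observations are independent and $\hat\theta_b$ does not involve $X_b$. We have
\begin{equation}\label{diff}
\hat\theta-\hat\theta_b=\sum_{\a\ni b}c_\a G_{\hat u}(X_\a)+\sum_{\a\not\ni b}c_\a(G_{\hat u}-G_{\hat u_b})(X_\a).
\end{equation}
For $d=0$, this is $O(1/n)$. For $d\ge1$, the difference in the second sum is at most $Cn^{-1}D_M(X_{a_d},X_b)\bar G(X_\a)$ in absolute value, and so involves a star with one more edge. Each sum in \eqref{diff} is thus bounded by $Cn^{-e-1}W_b$, where $W_b$ is the sum of a star with $e$ edges over the tuples of $e+1$ distinct indices containing $b$. Denote the resolutions of these edges by $R_1,\ldots,R_e$.

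Expand $\sum_bW_b^2$ as a sum over pairs of tuples sharing $\nu\ge1$ indices. The two stars form a connected multigraph with $2e+2-\nu$ vertices and $2e$ edges. We can delete $\nu-1$ edges of the second star so as to leave a spanning tree. Bound each deleted kernel by its resolution and apply \eqref{sum}. Each pattern of overlap then contributes at most
\[Cn^{2e+2-\nu}\prod_{\rm deleted}R_l=Cn^{2e+1}\prod_{\rm deleted}(R_l/n).\]
Hence $n^{-2e-2}\sum_b\E W_b^2\le Cn^{-1}\prod_l(1+R_l/n)$. As $M\le n$, the variance bound follows.

(ii) Counting the tuples with prescribed ranks gives
\begin{equation}\label{unb}
\bar\theta=k^{-d}{\sum_{i_1,\ldots,i_d}}'\int G_{f_M}\,f_{i_1}\otimes\cdots\otimes f_{i_d},
\end{equation}
where the prime excludes tuples in which some rank occurs more than $m$ times. Without the exclusion, the right side is $\theta$. This settles $d\le m$.

Regard $D_J$ as an integral operator. For $j=1,2$,
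\[D_Jf_i\le J,\qquad\|D_Jf_i\|_{j+1}\le C\|f_i\|_{j+1},\qquad k^{-1}\sum_i\|f_i\|_{j+1}^{j+1}\le C\Lambda_j^j.\]
If $m=1$, an excluded tuple has two equal ranks. Averaging over the remaining rank, if there is one, produces the bounded density $f$. By the Cauchy-Schwarz inequality, the excluded terms total at most $Ck^{-2}\sum_i\|f_i\|_2^2\le C\Lambda_1/n$.

If $m=2$ and $d=3$, they total at most $Ck^{-3}\sum_i\int f_i(D_{J_1}f_i)(D_{J_2}f_i)$. By H\"older's inequality, this is at most $Cn^{-2}\min(J_1J_2,J_1\Lambda_1,\Lambda_2^2)$, which proves the claim.

(iii) On each cube of the partition, $\hat f_J-f_J$ is a polynomial. In the rescaled coordinates of the cube, its coefficients are sums of independent centred variables bounded by $CJ/n$, with total variance at most $CJ/n$. Apply Bernstein's inequality to these coefficients and to the counts of the cubes. Outside an event of probability smaller than any power of $n^{-1}$, we obtain
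\begin{equation}\label{good}
\|\hat f_J-f\|_\infty=o(1),\qquad\sup_x\sum_aD_J(x,X_a)\le Cn
\end{equation}
for all finite resolutions involved. Both $\hat\theta$ and $\hat\theta_b$ are always $O(n^2)$. By the Efron-Stein inequality, it suffices to show that \eqref{good} implies $n(\hat\theta-\hat\theta_b)=g'(f(X_b))+o(1)$, uniformly in $b$.

In \eqref{diff}, split the first sum according to the position of $b$. In both sums, replace $c_\a$ by $n^{-d}$ and let all free indices range over $1,\ldots,n$. This affects only terms in which two vertices of the star are tied, by having the same index or the same rank. In the latter case, $|n^dc_\a-1|\le C/m$.

Regard the tie as an extra edge, and delete one edge of the star so as to leave a tree. Sum over this tree from its leaves towards $b$. An edge of the star contributes at most $Cn$, by \eqref{good}. The tie contributes at most $C$, since it offers one choice, or $m$ choices with a factor $C/m$. The deleted edge contributes at most $n^{1-\eta}$. The replacement therefore changes $n(\hat\theta-\hat\theta_b)$ by $O(n^{-\eta})$, and turns it into
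\[\sum_{l=1}^d\int w(\hat u)P_{J_l}(\cdot,X_b)\prod_{l'\ne l}\hat f_{J_{l'}}+\int n\{w(\hat u)-w(\hat u_b)\}\prod_{l=1}^d\hat f_{J_l}.\]
Here $\hat f_\infty$ denotes the empirical measure.

All integrals are over a shrinking neighbourhood of $X_b$. There the estimates of finite resolution equal $f(X_b)+o(1)$, and $n\{w(\hat u)-w(\hat u_b)\}=\{w'(f(X_b))+o(1)\}P_M(\cdot,X_b)$. For finite $J$, the function $P_J(\cdot,X_b)$ has Lebesgue integral $1$ and empirical integral $\hat f_J(X_b)$, and both integrals of its absolute value are bounded. The display is thus the value at $X_b$ of $d\,w(f)f^{d-1}+w'(f)f^d=g'(f)$, up to $o(1)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.}
The upper bounds were proved in Section \ref{choose}. For the lower bounds, choose $\psi_0\in C_c^\infty(0,1)$ with $|\psi_0|\le1$, $\int\psi_0=0$ and $\int\psi_0^3\ne0$. Put $\psi(x)=\prod_{l\le p}\psi_0(x_l)$. Let $J$ be the $p$th power of an integer, divide $[0,1]^p$ into $J$ equal cubes $Q$, and let $\psi_Q$ be the copy of $\psi$ rescaled to $Q$.

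For a small $c_0>0$, the density $f=1+\sum_Q\delta_Q\psi_Q$ satisfies (C2) and $f\ge1/2$ whenever
\begin{equation}\label{holder}
\max_Q|\delta_Q|\le c_0J^{-\sigma}.
\end{equation}
Its entropy is $J^{-1}\sum_Qh(\delta_Q)$, where $h(\delta)=-\int(1+\delta\psi)\log(1+\delta\psi)$. The function $h$ is smooth and strictly concave near $0$, with $h(0)=h'(0)=0$, $h''(0)\ne0$ and $h'''(0)=\int\psi^3\ne0$.

\medskip
{\em Step 1: the SRS bound.} This step is the classical argument (Birg\'e and Massart, 1995). Take all $f_i=f$, as under random ranking. For $J=1$, the values $\delta=c_0/2$ and $\delta=c_0/2+n^{-1/2}$ give samples at bounded $\chi^2$ divergence, and entropies at distance $\asymp n^{-1/2}$.

Next take $J\asymp n^{2/(4\sigma+1)}$ and $\delta_Q=\pm\delta$ with independent fair signs, where $\delta=c_0J^{-\sigma}$. The $\chi^2$ divergence of this mixture from the uniform sample is at most
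\[\cosh^J(n\delta^2/J)\le\exp\{n^2\delta^4/(2J)\}\le C.\]
Every component has entropy at most $-c\delta^2$. Le Cam's two-hypothesis bound, applied to these two pairs, gives a risk of at least $c\varepsilon_n$.

\medskip
{\em Step 2: the families of rank densities.} Put $q=m+1$ in part (ii), and $q=2$ in part (iii). In both parts $k\asymp n$. It remains to prove the bound $c\pi_{q-1}(\Lambda)$, and by Step 1 we may assume $\Lambda\ge4$. For a small constant $c_1$, let $J$ be the largest $p$th power not exceeding
\[\min\{\Lambda/4,\ c_1k^{(q-1)/(q\sigma+q-1)}\},\]
and let $\lambda=\lfloor k/(32J)\rfloor$. Then $\lambda$ is at least a positive power of $n$, and $\lambda^{1-q}\asymp\pi_{q-1}(\Lambda)$.

Assign $\lambda$ ranks to each cube. A rank $i$ assigned to $Q$ receives a value $z_i\in\{0,\ldots,q\}$ and the density $f_i=g_{Q,z_i}$, where
\[g_{Q,z}=J\,I_Q\{1+(z/q-1/2)\psi_Q\}.\]
The remaining ranks have the uniform density. The average of the $f_i$ is $1+\sum_Q\delta_Q\psi_Q$, with
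\[\delta_Q=\gamma(S_Q-q\lambda/2),\qquad\gamma=J/(qk)\asymp\lambda^{-1},\]
where $S_Q$ is the sum of the values of the ranks assigned to $Q$. We use only configurations with
\begin{equation}\label{slab}
|S_Q-q\lambda/2|\le2\lambda^{1/q}\quad\mbox{for all }Q.
\end{equation}
For these, $|\delta_Q|\le C(J/k)^{1-1/q}$, so \eqref{holder} holds if $c_1$ is small. Moreover $\Lambda_{q-1}\le\max_i\sup(f_i/f)\le3J\le3\Lambda/4$.

\medskip
{\em Step 3: exact relations between laws of the data.} Fix a cube and write $g_z=g_{Q,z}$. For an integer vector $N=(N_0,\ldots,N_q)$, put $|N|=\sum_zN_z$ and $S(N)=\sum_zzN_z$. When $N\ge0$ and $|N|=\lambda$, distribute $N_z$ copies of each value $z$ among the $\lambda$ ranks in random order. Let ${\cal L}_N$ be the law of the resulting observations, with their labels in part (ii) and pooled in part (iii).

We claim that there are an integer $D$ and real numbers $\alpha_\nu$, indexed by $\nu\ge0$ with $|\nu|=D$ and depending only on $m$, such that
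\begin{align}
&\sum_\nu\alpha_\nu{\cal L}_{\mu+\nu}=0\quad\mbox{for all }\mu\ge0\mbox{ with }|\mu|=\lambda-D,\label{rel}\\
&\sum_\nu\alpha_\nu e^{tS(\nu)}\quad\mbox{has a zero of exact order $q$ at }t=0.\label{order}
\end{align}

In part (ii), take $D=1$ and give the $z$th unit vector the coefficient $(-1)^z\binom qz$. The sum in \eqref{order} is $(1-e^t)^q$. The likelihood is a polynomial of degree at most $m=q-1$ in each $z_i$ separately, so its $q$th difference in any one value vanishes. Averaging over the random order gives \eqref{rel}.

In part (iii), consider
\[\Pi(y_0,y_1,y_2)=\prod_{\zeta^m=1}\ \prod_{\xi^m=1}(\zeta y_0-2y_1+\xi y_2).\]
This polynomial is real and homogeneous of degree $m^2$. It is unchanged when $y_0$ or $y_2$ is multiplied by an $m$th root of unity. Hence
\[\Pi=\sum_{|\nu|=m}\alpha_\nu\,y_0^{m\nu_0}y_1^{m\nu_1}y_2^{m\nu_2},\]
which defines $\alpha_\nu$ with $D=m$. The symmetrized tensor product of densities is commutative, associative and bilinear. In terms of this product, ${\cal L}_N=g_0^{mN_0}g_1^{mN_1}g_2^{mN_2}$. Since $\Pi$ has the factor $y_0-2y_1+y_2$, and $g_0-2g_1+g_2=0$, we obtain \eqref{rel}. The sum in \eqref{order} is $\Pi(1,e^{t/m},e^{2t/m})$. Its factor with $\zeta=\xi=1$ is $(1-e^{t/m})^2$, and no other factor vanishes at $t=0$. This proves the claim.

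\medskip
{\em Step 4: two priors.} Integer vectors $\mu$ with $|\mu|=\lambda-D$ correspond bijectively to the points $(S(\mu),\mu_2,\ldots,\mu_q)$ of $\mathbb Z^q$. Let $\kappa\ge0$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put
\[\chi(\mu)=\kappa\Big(\frac{S(\mu)-q\lambda/2}{\lambda^{1/q}}\Big)\prod_{z=2}^q\kappa\Big(\frac{\mu_z-\lambda/(q+1)}{\lambda/100}\Big),\qquad
\omega(N)=\sum_\nu\alpha_\nu\chi(N-\nu).\]
For large $\lambda$, every coordinate of $\mu$ is within $\lambda/10$ of $\lambda/(q+1)$ on the support of $\chi$, and hence positive. Thus $\omega$ is a signed measure on count vectors of total $\lambda$ which satisfy \eqref{slab}. It has total mass zero, and $\sum_N\omega(N){\cal L}_N=0$ by \eqref{rel}.

Let $V=\lambda^{q-1+1/q}$. Then $\sum_\mu\chi(\mu)\ge cV$, and the support of $\omega$ has at most $CV$ points. Replacing $N-\nu$ by $N$ in the product over $z\ge2$ changes $\omega(N)$ by $O(1/\lambda)$. By \eqref{order}, $\sum_\nu\alpha_\nu S(\nu)^j=0$ for $j<q$. Taylor's formula, applied to the first factor of $\chi$, shows that what remains is $O((\lambda^{-1/q})^q)$. Therefore
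\[\sum_N|\omega(N)|\le CV/\lambda.\]

On the other hand, uniformly on the support of $\chi$,
\[\sum_\nu\alpha_\nu h\big(\gamma\{S(\mu+\nu)-q\lambda/2\}\big)=\frac{\gamma^q}{q!}\Big\{h^{(q)}(0)\sum_\nu\alpha_\nu S(\nu)^q+o(1)\Big\},\]
and the constant in the braces on the right is not zero. Multiplying by $\chi(\mu)$ and summing gives
\[\Big|\sum_N\omega(N)\,h\big(\gamma\{S(N)-q\lambda/2\}\big)\Big|\ge cV\lambda^{-q}.\]

Normalize the positive and negative parts of $\omega$ to probability measures, and use each of them independently in all $J$ cubes. The two resulting priors give the same law to the data, pooled in part (iii). Their prior means of $H$ differ by at least $c\lambda^{1-q}$. Every estimator of the kind considered, with finite risk, therefore has absolute bias at least $c\lambda^{1-q}/2$ at some family. This proves the lower bounds.

\medskip
{\em Step 5: ordinary judgment ranking.} Fix a family from Step 2. Give a unit the type $Z=(Q,z)$ with probability $2\lambda/k$, and in that case let $X$ have density $g_{Q,z}$. Together, these types contribute a subdensity of at most $12\lambda J/k<1/2\le f$. The rest of $f$ is given to one further type, so that the population density is exactly $f$.

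If every type $(Q,z)$ occurs at least $\lambda$ times in a set, the ranker fills each assigned rank $i$ of each cube $Q$ with a randomly chosen unit of type $(Q,z_i)$, and fills the other ranks at random. Otherwise the whole set is ranked at random. By Chernoff's bound, the second case has probability at most $\eta=4Je^{-\lambda/4}$.

Each assigned rank thus has a density within $2\eta$ of its target in $L^1$. The other ranks have a common density, which by (C1) is also within $2\eta$ of its target. Since $\eta$ is smaller than any power of $n^{-1}$ and $f_i/f\le k$, the constraint $\Lambda_{q-1}\le\Lambda$ still holds. We may truncate any estimator to the bounded range of $H$. Its expectation then changes by only $O(n\eta)$ on passing to the new family, so the bound of Step 4 persists. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{eff}.}
If $m\ge2$ and $\sigma>1/4$, take $H^*=\hat H$ with $K=n^x$, $1/(6\sigma)<x<2/3$, and $\rho=K^{1/4}$. Then $T=2$, and Lemmas \ref{approx} and \ref{basic} bound the bias by
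\[C(K^{-3\sigma}+K^{3/4}/n+K^{9/4}/n^2)=o(n^{-1/2}).\]
If $\sigma>1/2$, take $H^*=\tilde H$ with $M=n^x$ and $1/(4\sigma)<x<1/2$. Its bias is $O(M^{-2\sigma}+M/n)=o(n^{-1/2})$.

In both cases Lemma \ref{basic}(iii) applies to each of the finitely many basic terms. Their functions $g$ add up to $\phi$, as one sees by replacing $f$ and all its projections by the same number $y$. Since $\phi'(f)=-\log f-1$, the first assertion follows. The second follows from it by decomposing the variance of $\log f(X)$ within and between ranks. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{stages}.}
We may take $Z$ uniform on $(0,1)$. Let $Z_1^{(r)},\ldots,Z_k^{(r)}$ be the independent concomitants in a set of stage $r$. Their densities $b_i^{(r)}$ add up to $k$. Let $N_r(z)$ be the number of them not exceeding $z$. It is a sum of independent indicators with mean $kz$; denote its variance by $v_r=v_r(z)$. By construction, $\Pr(Z_i^{(r+1)}\le z)=\Pr(N_r(z)\ge i)$. With $N_r'$ an independent copy of $N_r$, it follows that
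\[v_{r+1}=\sum_i\Pr(N_r\ge i)\Pr(N_r'<i)=\tfrac12\E|N_r-N_r'|.\]
The difference $Y=N_r-N_r'$ satisfies $\E Y^2=2v_r$ and $\E Y^4\le2v_r+12v_r^2$. The inequalities $(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\le\E|Y|\le(\E Y^2)^{1/2}$ give
\begin{equation}\label{vrec}
v_{r+1}\le\sqrt{v_r},\qquad\mbox{and}\qquad 7v_{r+1}\ge\sqrt{7v_r}\quad\mbox{if }v_r\ge1.
\end{equation}

(i) The lower bound is Step 1 above, with $Z$ independent of $X$. For the upper bound, we use the residue classes of the ranks modulo three as substitute cycles, in the spirit of collapsed strata (Cochran, 1977). Put $f^{(l)}=(3/k)\sum_{i\equiv l}f_i$ for $l=1,2,3$.

If $N^{-j}$ denotes $N_{r-1}(z)$ without its $j$th summand, then
\[b_i^{(r)}(z)=\sum_jb_j^{(r-1)}(z)\Pr(N^{-j}=i-1).\]
For a primitive cube root of unity $\zeta$ and $0\le x\le1$, we have $|1-x+x\zeta|^2=1-3x(1-x)$. Hence each residue of $N^{-j}$ has probability $1/3+O(e^{-v_{r-1}(z)})$. Since the selection of units depends only on $Z$,
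\[\|f^{(l)}-f\|_1\le\int_0^1\Big|\frac3k\sum_{i\equiv l}b_i^{(r)}(z)-1\Big|\d z\le C\int_0^1e^{-v_{r-1}(z)}\d z.\]
Where $z(1-z)\ge k^{-1/2}$, we have $v_0\ge\sqrt k$, and induction with \eqref{vrec} gives $7v_{r-1}\ge k^{2^{-r}}\ge(\log k)^2$. Thus $\|f^{(l)}-f\|_1\le Ck^{-1/2}\le Cn^{-1/2}$.

Now replace \eqref{weights} by $c_\a=(3/n)^d$ if each $a_l$ has rank congruent to $l$, and by $c_\a=0$ otherwise. Then $\bar\theta=\int G_{f_M}f^{(1)}\otimes\cdots\otimes f^{(d)}$. The functions $f^{(l)}$ are bounded by $3L$, and the integral of $\bar G$ over all variables but one is bounded. Replacing the $f^{(l)}$ by $f$ one at a time gives $|\bar\theta-\theta|\le Cn^{-1/2}$. Lemma \ref{basic}(i) covers these weights, so \eqref{risk}, with $\varepsilon=\varepsilon_*$ and $T=2$, completes the proof of (i).

(ii) Only the lower bound is needed. For $0\le l\le k$, put
\[x_r=\sum_{i>l}\Pr(Z_i^{(r)}\le l/k)=\sum_{i\le l}\Pr(Z_i^{(r)}>l/k).\]
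Then $x_{r+1}=\E(N_r(l/k)-l)_+\le\sqrt{v_r}/2$. By \eqref{vrec}, $v_r\le k^{2^{-r}}$, so $x_{r+1}\le1$ once $2^r\ge\log k$. Also $N_r(l/k)-l=Y_1-Y_2$, where $Y_1$ and $Y_2$ are independent sums of independent indicators, each sum having mean $x_r$. Hence
\[x_{r+1}=x_r-\E\min(Y_1,Y_2)\le x_r-(1-e^{-x_r})^2.\]
After an absolute number of further stages, $x_r\le1/8$ for all $l$. This fixes $C_0$.

The matrix $A_{ij}=\Pr\{(j-1)/k<Z_i^{(r)}\le j/k\}$ is doubly stochastic, and its diagonal entries are now at least $3/4$. Write $A=(3{\rm Id}+B)/4$, with $B$ doubly stochastic. Then
\[A^{-1}=\frac43\sum_{t\ge0}(-B/3)^t,\qquad|(A^{-1})_{ji}|\le2W_{ji},\qquad W=\frac23\sum_{t\ge0}(B/3)^t,\]
and $W$ is doubly stochastic.

Take a family from Step 2 above, with $\Lambda=k$. Write $f_i=\bar f_i+\Delta_i$, where $\bar f_i$ is $JI_Q$ or $1$, so that $|\Delta_i|\le\bar f_i/2$ and $\int\Delta_i=0$. Given $(j-1)/k<Z\le j/k$, let $X$ have density
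\[\sum_iW_{ji}\bar f_i+\sum_i(A^{-1})_{ji}\Delta_i .\]
This function is nonnegative and has integral one. The columns of $W$ and of $A^{-1}$ sum to one, so the population density is the same $f$ as before. The $i$th rank now has density $(AW\bar f)_i+\Delta_i$, which is affine in $z_i$ and involves no other value. This is all that Step 3 used in part (ii) of Theorem \ref{main}. The two priors of Step 4 therefore again give identical laws to the data. Together with Step 1, this yields $R({\cal M}_r)\ge c\{\varepsilon_n+\pi_m(k)\}$. \hfill$\Box$

\section*{References}
\begin{enumerate}
\item Al-Saleh, M.F. and Al-Omari, A.I. (2002). Multistage ranked set sampling. {\em Journal of Statistical Planning and Inference}, {\bf 102}, 273-286.
\item Amini, M. and Mahdizadeh, M. (2015). Nonparametric estimation of the entropy using a ranked set sample. arXiv:1501.06117.
\item Berrett, T.B., Samworth, R.J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. {\em Annals of Statistics}, {\bf 47}, 288-318.
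\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a A}, {\bf 50}, 381-393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 23}, 11-29.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.
\item Cochran, W.G. (1977). {\em Sampling Techniques}. 3rd ed., Wiley, New York.
\item Dell, T.R. and Clutter, J.L. (1972). Ranked set sampling theory with order statistics background. {\em Biometrics}, {\bf 28}, 545-555.
\item Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.
\item Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. {\em Annals of Statistics}, {\bf 48}, 3228-3250.
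\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. {\em Annals of the Institute of Statistical Mathematics}, {\bf 41}, 683-697.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. {\em Annals of Statistics}, {\bf 24}, 485-507.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 24}, 659-681.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields}, {\bf 113}, 221-253.
\item MacEachern, S.N., Ozturk, O., Wolfe, D.A. and Stark, G.V. (2002). A new ranked set sample estimator of variance. {\em Journal of the Royal Statistical Society B}, {\bf 64}, 177-188.
\item McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. {\em Australian Journal of Agricultural Research}, {\bf 3}, 385-390.
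\item Presnell, B. and Bohn, L.L. (1999). $U$-statistics and imperfect ranking in ranked set sampling. {\em Journal of Nonparametric Statistics}, {\bf 10}, 111-126.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\em IMS Collections}, {\bf 2}, 335-421.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\em IEEE Transactions on Information Theory}, {\bf 62}, 3702-3720.
\item Zamanzade, E. and Mahdizadeh, M. (2017). Entropy estimation from ranked set samples with application to test of fit. {\em Revista Colombiana de Estad\'{\i}stica}, {\bf 40}, 223-241.
\end{enumerate}
\end{document}
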